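# Sharp Exponents in the Number of Actions for MDPs with Hidden Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual Markov decision process, each trajectory comes from one of $K$ unknown MDPs and the learner is not told which. We determine how the cost of this hidden context grows with the number of actions $A$. Contexts are drawn independently, no separation between them is assumed, and $K$, the number of states and the horizon are held fixed. Three exponents appear.

- With adaptively chosen mini-batches, $\tilde O(A^K/\epsilon^2)$ trajectories suffice to learn an $\epsilon$-optimal policy. This meets the known lower bound, whereas earlier analyses had exponent at least $2K-1$.
- For small $\epsilon$, a single mini-batch needs $\Omega(A^{2K-1}/\epsilon^2)$ trajectories, even when every next state has probability at least $1/4$. Under such a positivity condition this exponent is attained, and a second mini-batch lowers it to at most $K$.
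- No amount of data approximates the best worst-case value over contexts within a factor below $A^{K-1}/K$. A factor $O(A^{K-1})$ is attainable, up to a small additive error, when the context probabilities are bounded below.

For fixed $K$, the suppressed factors are polynomial in the number of states and the horizon. We do not claim computational efficiency.

## 1. Introduction

Hallak, Di Castro and Mannor (2015) introduced the Contextual Markov Decision Process (CMDP) for control problems whose dynamics depend on a hidden, static variable. Their CECE scheme works in mini-batches. It clusters past trajectories into $K$ models, and then explores, classifies and exploits within each new trajectory.

The guarantee for their instance of CECE has two demanding requirements. The contexts must be separated at every state-action pair, and every trajectory must visit every pair. This paper asks what a guarantee can say once these requirements are dropped.

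### 1.1 Motivation for Counting Actions

Consider a website with a few types of visitors, short sessions and a large catalog. The number of actions $A$ is then the dominant parameter, and no session can try them all. Three questions raised by Hallak et al. become pressing:

1. How many trajectories are needed?
2. How much is lost by using few, large mini-batches?
3. When a session is too short to classify, can one optimize the worst case over contexts instead?

For each question we find an exact exponent of $A$. The lower bounds hold already with two states per time step and a horizon below $2K$.

| Quantity | Condition | Exponent of $A$ |
|---|---|---|
| Trajectories, adaptive mini-batches | none | $K$ |
| Trajectories, one mini-batch | transition probabilities bounded below | $2K-1$ |
| Approximation factor for the worst-case value | context probabilities bounded below | $K-1$ |

The lower bound in the first row is due to Kwon et al. (2021), and our main theorem shows that its exponent is optimal. The lower bounds in the other two rows are, to our knowledge, new.

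### 1.2 Related Literature

CMDPs with independently drawn hidden contexts are also called latent MDPs. With separation and long enough trajectories, the sample complexity is a polynomial whose degree does not depend on $K$ (Brunskill and Li, 2013; Chen et al., 2024).

Without separation, Kwon et al. (2021) used a masked combination lock to prove a lower bound of order $(SA/K)^K$, where $S$ is the number of states. Kwon et al. (2024) gave the first general upper bound that is polynomial for fixed $K$. Their exploration randomizes up to $2K-1$ actions per trajectory, which leaves a gap of about a factor of two or more in the exponent.

That paper is the closest to ours, and we take three ideas from it: eliminating contexts one at a time, reducing to Markov policies, and collecting policies on which plausible models disagree. Our Lemmas 2 and 3 are variants of its lemmas, and Theorem 2(b) follows directly from Lemma 2. The new step is Lemma 1, which needs only $K$ unrestricted actions.

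The other connections are as follows.

1. In **mixture identifiability**, $2K-1$ observations per group are necessary (Rabani et al., 2014; Vandermeulen and Scott, 2015). Our one-batch lower bound turns this moment obstruction into a control problem.
2. In **latent bandits**, Kwon et al. (2022) first select a few representative arms and then estimate higher moments. Our two-batch learner has the same outline. Kwon et al. (2023) treat contexts that affect only the rewards.
3. In **conformance testing** of automata, a known specification shortens the exhaustive part of a test (Vasilevskii, 1973; Chow, 1978). Lemma 1 is in this spirit.
4. In **robust planning**, the candidate models are given and the obstacle is computational (Wiesemann et al., 2013; Brice et al., 2026). Here the obstacle is that the data do not determine the models.

### 1.3 Paper Structure

Section 2 defines the model. Section 3 states the results, explains the main idea and presents the hard instances. Section 4 lists open questions. All proofs are in the appendices.

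## 2. Contextual Markov Decision Processes

Throughout, $K,S,A\ge2$. Products of vectors are coordinatewise, and $O(\cdot)$ from here on hides only absolute constants.

**Definition 1 (Model).** The states form layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_T$, each of size at most $S$. There are $A$ actions and a known reward $r(s)\in[0,1]$. A *model* $M$ consists of a probability vector $w\in\mathbb R^K$ and, for each context $c$, a kernel $p^c(y\mid s,a)$ from each layer to the next.

A finite-horizon CMDP in the sense of Hallak et al. takes this form after unrolling time and adding one step to draw the initial state. Conversely, a layered model is a CMDP on the union of its layers. We write $s\prec y$ when $y$ lies in a later layer than $s$.

### 2.1 General Setup

For each trajectory, a context is drawn independently from $w$ and is never revealed. Policies may be randomized and may depend on the history of the current trajectory. By a *Markov policy* we always mean a deterministic map from states to actions.

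For $\omega=(s_0,a_1,s_1,\dots,a_T,s_T)$, let
$$P_M(\omega)=\sum_c w_c\prod_{t=1}^T p^c(s_t\mid s_{t-1},a_t).$$
Under a policy $\mu$, the trajectory has probability $P^\mu_M(\omega)=\mu(\omega)P_M(\omega)$, where $\mu(\omega)$ is the product of the action probabilities.

Let $J_c^\mu$ be the expectation of $\sum_{t=1}^T r(s_t)$ in context $c$, and let $J^\mu=\sum_cw_cJ_c^\mu$. A policy is *$\epsilon$-optimal* if $J^\mu\ge\max_\nu J^\nu-\epsilon$. Define
$$\Delta(M,M')=\max_\mu \mathrm{TV}(P_M^\mu,P_{M'}^\mu).$$
The true model is $M^*$. If $\Delta(M,M^*)\le\epsilon/(2T)$, then an optimal policy for $M$ is $\epsilon$-optimal for $M^*$.

**Definition 2 (Mini-batch).** A *mini-batch* is a set of trajectories whose policies are all chosen, possibly at random, before any of these trajectories is observed.

## 3. Problem Definition and Solution

Our learners only estimate probabilities of passing through a few prescribed states.

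**Definition 3 (Tests).** A *leg* $\ell=(\mu;s,y)$ consists of a Markov policy and states $s\prec y$. Its vector $v_M(\ell)\in[0,1]^K$ gives, for each context, the probability that $\mu$ reaches $y$ from $s$.

A *test* is a chain of at most $4K$ legs, the first starting at $s_0$ and each later one starting where the previous one ends. Its value is
$$q_M=\Big\langle w,\prod_i v_M(\ell_i)\Big\rangle .$$

Let $\Psi$ be a list of Markov policies. The family $\mathcal T_k(\Psi)$ consists of the tests whose legs follow policies in $\Psi$, except for at most $k$ *free* legs. A free leg is a single step with an arbitrary action. Two models are *$\eta$-close* on a family if their values differ by at most $\eta$ on each of its tests.

Concatenating the legs of a test gives a Markov policy, and $q_M$ is the probability that this policy visits all the endpoints. Each leg has at most $ST$ possible endpoints, so for $|\Psi|=m\ge1$,
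$$|\mathcal T_k(\Psi)|\le A^k(3mST)^{4K}.\tag{1}$$

**Definition 4 (Spanning).** The list $\Psi$ *$\tau$-spans* a Markov policy $\mu$ in $M$ if, for all $s\prec y$, there are $\lambda_\psi\in[-1,1]$ with
$$\Big\|v_M(\mu;s,y)-\sum_{\psi\in\Psi}\lambda_\psi v_M(\psi;s,y)\Big\|_\infty\le\tau .$$

**Lemma 1 ($K$ free actions suffice).** *Suppose a list $\Psi$ of $m\ge1$ policies $\tau$-spans $\mu$ in $M^\circ$. Let $M$ be any model that is $\eta$-close to $M^\circ$ on $\mathcal T_K(\Psi)$. Then*
$$\mathrm{TV}(P_M^\mu,P_{M^\circ}^\mu)\le\Gamma(m)(\eta+\tau),$$
*where $\Gamma(m)=(3mTS^2)^{2K}\big[(7m)^{4K}(12K)^{K+3}+4K\big]$.*

The factor $\Gamma(m)$ does not depend on $A$, and spanning is required in only one of the two models. This leads to the following learner, whose parameters are fixed in Appendix D.

> Start with any one Markov policy in $\Psi$, and repeat:
>
> 1. **Measure.** Use one mini-batch to estimate every test in $\mathcal T_K(\Psi)$.
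> 2. **Fit.** Keep all models that match these estimates.
> 3. **Extend.** If two of them disagree under some Markov policy, add it to $\Psi$. Otherwise output any of them.

Write $\Lambda_\epsilon=KST\log_2(2/\epsilon)$, and let $\epsilon,\delta\in(0,1)$.

**Theorem 1 (Adaptive mini-batches).**

*(a) For every $M^*$, with probability at least $1-\delta$, the learner outputs a model $M$ with $\Delta(M,M^*)\le\epsilon$. It uses $O(K^2S^2T^2\log(KST/\epsilon))$ mini-batches and at most*
$$\frac{A^K}{\epsilon^2}\,\Lambda_\epsilon^{O(K)}\log\frac A\delta$$
*trajectories. The same bounds hold for finding an $\epsilon$-optimal policy.*

*(b) (After Kwon et al., 2021.) Let $S=2$, $T=K$ and $\epsilon\le1/(12K)$. A learner that finds an $\epsilon$-optimal policy with probability at least $3/4$ in every model needs $\Omega(A^K/(K\epsilon)^2)$ trajectories.*

With one mini-batch, even an ordinary MDP can hide a state behind $T$ secret actions. The next assumption removes that difficulty and so isolates the effect of the contexts.

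**Assumption 1.** For a known $\alpha>0$, we have $p^c(y\mid s,a)\ge\alpha$ for all $c,s,a$ and all $y$ in the layer after $s$.

**Theorem 2 (One and two mini-batches).**

*(a) Let $S=2$, $T=2K-1$ and $\epsilon\le8^{-(2K-1)}$. Consider the models that satisfy Assumption 1 with $\alpha=1/4$ and have all $w_c\ge1/(2K-1)$. A one-batch learner that finds an $\epsilon$-optimal policy with probability at least $3/4$ in each of them needs at least*
$$\frac1{32\epsilon^2}\left(\frac{\lfloor A/2\rfloor}{8}\right)^{2K-1}$$
*trajectories.*

*(b) Under Assumption 1, one mini-batch of $A^{2K-1}\epsilon^{-2}(KST/\alpha)^{O(K)}\log(A/\delta)$ trajectories suffices to achieve $\Delta(M,M^*)\le\epsilon$ with probability at least $1-\delta$.*

*(c) Under Assumption 1, two mini-batches achieve the same with $A^K$ in place of $A^{2K-1}$.*

The *worst-case value* of a policy is $\min_cJ_c^\mu$.

**Theorem 3 (Worst case over contexts).**

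*(a) Let $S=2$ and $T=K-1$. For every learner, however much data it collects, there is a model with equally likely contexts in which the best worst-case value is $1/K$, while the learner's output $\hat\mu$ satisfies $\mathbb E\min_cJ_c^{\hat\mu}\le A^{-(K-1)}$.*

*(b) Let $S,T$ be arbitrary and $\beta\in(0,1)$. Using $A^K(\beta\epsilon)^{-2}\Lambda_{\beta\epsilon}^{O(K)}\log(A/\delta)$ trajectories, one can find a randomized policy $\hat\mu$ such that, with probability at least $1-\delta$,*
$$J_c^{\hat\mu}\ \ge\ \frac{\max_\mu J_c^\mu-\epsilon}{A^{K-1}(KST)^{O(K)}}\qquad\text{for every $c$ with }w_c\ge\beta .$$

The benchmark in (b) is each context's own optimum, which is at least the best worst-case value. Parts (a) and (b) therefore match in the exponent of $A$.

### 3.1 Discussion

The difference of two models is a signed sum of $2K$ contexts. In the elimination argument, each free action removes one of them. This is where the exponent $2K-1$ comes from.

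Now suppose that, in $M^\circ$, an action is a linear combination of listed actions. Start from a mixture of the listed actions, add a small amount of the new action, and subtract the same amount of its combination. All coefficients remain nonnegative, and no context of $M^\circ$ notices the change.

On choices between these two mixtures, all of $M^\circ$ acts as a single constant term. Only $K+1$ terms are left, so $K$ free actions suffice. Nonnegativity matters because the listed policies may never reach the states visited by a context of the other model.

The list must be learned from data, and Theorem 2(a) shows that this adaptivity cannot be avoided. Hallak et al. note that large mini-batches save computation. For short, unseparated trajectories, going from two mini-batches to one can multiply the required data by a factor of order $A^{K-1}$, up to a logarithm.

Hallak et al. also propose worst-case optimization, with the proviso that the individual models can still be approximated. Theorem 3 gives the price of dropping that proviso. Our hard instances are not separated, so they do not contradict the guarantee of that paper.

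### 3.2 Two Specific Instances

**The lock.** This is a version of the construction of Kwon et al. (2021). There are $K$ equally likely contexts, and each layer after $s_0$ has a live state and a dead state. The trajectory starts live, and death is permanent. Each stage $t=1,\dots,K-1$ has a secret action:

- The secret action kills context $t+1$ only.
- Every other action kills contexts $1,\dots,t$.

By induction, the survivors after stage $t$ are contexts $t+2,\dots,K$ and exactly one of $1,\dots,t+1$. Thus exactly one context dies at each stage, whatever is played, and *the law of the observations does not depend on the secrets*.

The final survivor is context 1 if every secret was played. Otherwise it is context $t+1$, where $t$ is the last stage at which the secret was missed.

**The hidden sign.** Let $d=2K-1$ and $X=\cos(2\pi I/d)$, with $I$ uniform on $\{0,\dots,d-1\}$. The context is the value of $X$. It takes $K$ values, each with probability at least $1/d$.

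Actions are pairs $(i,g)\in[A']\times\{\pm1\}$, where $A'=\lfloor A/2\rfloor$. A leftover action duplicates another one. A model is specified by secrets $i_1^*,\dots,i_d^*$, a sign $\xi\in\{\pm1\}$ and a number $\rho\in(0,1/2]$. Given $X$ and the action $(i_t,g_t)$, the state $s_t\in\{\pm1\}$ has mean $\xi\theta_tX$, independently of the past, where
$$\theta_t=\tfrac12\mathbf 1[i_t=i_t^*]\quad(t<d),\qquad \theta_d=\rho\, g_d\,\mathbf 1[i_d=i_d^*].$$
The only reward is $\mathbf 1[s_d=1]$. Every transition probability is at least $1/4$. As we show in Appendix E, the optimal policy depends on $\xi$, but only trajectories that use all $d$ secrets carry information about $\xi$.

## 4. Conclusions and Future Work

Without separation, hidden contexts give three sharp exponents of $A$: $K$ for adaptive learning, $2K-1$ for one mini-batch under Assumption 1, and $K-1$ for approximating the worst-case value. Several questions remain open.

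1. Our exponents of $S$ and $T$ are $O(K)$ and are not optimized. We claim no improvement over Kwon et al. (2024) in these parameters.
2. The lock violates Assumption 1, so we do not claim that the exponent in Theorem 2(c) is optimal for that class.
3. Our learners search over all models that fit the data. We do not know whether an efficient learner attains the same exponents.

## A. List of Notations

| Notation | Meaning |
|---|---|
| $K,S,A,T$ | Numbers of contexts, states per layer, actions and steps |
| $H$ | Number of trajectories |
| $\Delta(M,M')$ | Largest total variation distance over policies |
| $v_M(\ell)$, $q_M$ | Vector of a leg, value of a test |
| $\mathcal T_k(\Psi)$ | Tests built from $\Psi$ and at most $k$ free legs |
| $\Gamma(m)$, $\Gamma_0$ | Factors in Lemmas 1 and 3 |

We extend $v_M$ linearly to formal combinations of legs with the same endpoints. The value of a test is then linear in each leg.

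## B. Useful Lemmas

Every finite subset of $\mathbb R^K$ has a *barycentric spanner*: at most $K$ of its members, such that every member is a combination of them with coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008). A maximum-volume basis of the span has this property by Cramer's rule.

We use the next lemma in several settings, so we state it abstractly. Take layers as in Definition 1, with the following data.

- Each nonterminal state has a nonempty set of *allowed* actions.
- Each *edge* $e=(s,a,y)$, with $a$ allowed and $y$ in the next layer, has a vector $p(e)\in[0,1]^n$. We require $\sum_yp(s,a,y)\le\mathbf 1$.
- Each pair $s\prec y$ has a *default* vector $b(s,y)\in[0,1]^n$. We put $b(s,s)=\mathbf 1$.

Let $R_c(s,y)$ be the maximum, over choices of one allowed action per state, of $\sum_{\text{paths }s\to y}\prod_e p_c(e)$. A *$k$-route* from $s$ is a chain from $s$ to the last layer made of at most $k$ defaults and at most $k-1$ edges. We identify a route with the product of its vectors.

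For $\sigma\in\mathbb R^n$, put $N(s,\sigma)=\max(0,-\sum_c\sigma_c)$ in the last layer. Elsewhere put
$$N(s,\sigma)=\max_{a\text{ allowed}}\sum_yN\big(y,\sigma\, p(s,a,y)\big).$$
By backward induction, $N(s,\cdot)$ is subadditive and positively homogeneous, and it vanishes on nonnegative vectors.

Suppose $p$ lists the $2K$ kernels of two models $M,M'$ and $\sigma=(w,-w')$. Unrolling the recursion gives
$$N(s_0,\sigma)=\max_{\mu}\sum_\omega\mu(\omega)\big(P_{M'}(\omega)-P_M(\omega)\big)_+=\max_\mu\mathrm{TV}(P_M^\mu,P_{M'}^\mu),\tag{2}$$
where $\mu$ ranges over all policies that use allowed actions.

**Lemma 2 (Elimination; after Kwon et al., 2024).** *Let $C\ge1$ and $\tau\ge0$. Suppose that $R_c(s,y)\le C(b_c(s,y)+\tau)$ for all $s\prec y$ and all $c$ with $\sigma_c<0$. If $|\langle\sigma,u\rangle|\le\eta$ for every $n$-route $u$ from $s_0$, then*
$$N(s_0,\sigma)\le(3CTS^2)^n\big(\eta+n\tau\|\sigma\|_1\big).$$

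*Proof.* By taking a limit, we may assume $\tau>0$. Replace $b$ by $\min(1,b+\tau)$. This changes each coordinate of an $n$-route by at most $n\tau$. Since $R_c\le1$, it now suffices to treat strictly positive defaults that satisfy $R_c\le Cb_c$ whenever $\sigma_c<0$.

Put $D=3CTS^2$. Let $\eta_k(s,\sigma')$ be the largest $|\langle\sigma',u\rangle|$ over $k$-routes from $s$, with $\eta_0=0$. We prove by induction on $k$ that
$$N(s,\sigma')\le D^k\eta_k(s,\sigma')$$
whenever $\sigma'$ has at most $k$ nonzero coordinates and is negative only where $\sigma$ is negative.

The claim is trivial for $\sigma'\ge0$, which covers $k=0$. Otherwise fix $c$ with $\sigma'_c<0$. For each edge $e=(y,a,y')$ with $y=s$ or $y\succ s$, set
$$\lambda_e=\min_{j:\sigma'_j\ne0}\frac{b_j(s,y)p_j(e)}{b_j(s,y')},\qquad \sigma^e=\sigma'\big(b(s,y)p(e)-\lambda_eb(s,y')\big).$$
The vector $\sigma^e$ has smaller support than $\sigma'$ and no new negative coordinate. Prepending to a route from $y'$ either a default and $e$, or a default alone, shows that
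$$\eta_{k-1}(y',\sigma^e)\le(1+\lambda_e)\,\eta_k(s,\sigma').\tag{3}$$

Let $\phi(y)=N(y,\sigma'b(s,y))$. At each $y$, keep only an action that attains the maximum defining $\phi(y)$. Subadditivity gives
$$\phi(y)\le\sum_{\text{kept }e=(y,a,y')}\big[\lambda_e\phi(y')+N(y',\sigma^e)\big].\tag{4}$$

Let $f(y)$ be the sum of $\prod_e\lambda_e$ over kept paths from $s$ to $y$, with $f(s)=1$. The inequality $\lambda_eb_c(s,y')\le b_c(s,y)p_c(e)$ telescopes along each path, so $f(y)b_c(s,y)\le R_c(s,y)$. Hence $f(y)\le C$. For each kept edge we also have $f(y)\lambda_e\le f(y')\le C$.

There are at most $TS^2$ kept edges. Unrolling (4), and then using induction and (3),
$$N(s,\sigma')\le\sum_{y\in\mathcal S_T}f(y)\phi(y)+\sum_{\text{kept }e}f(y)N(y',\sigma^e)\le\big(CS+2CTS^2D^{k-1}\big)\eta_k(s,\sigma').$$
The factor in parentheses is at most $D^k$. ∎

**Lemma 3 (Markov policies suffice; after Kwon et al., 2024).** *With $\Gamma_0=(3KTS^2)^{2K}$, any two models satisfy*
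$$\Delta(M,M')\le\Gamma_0\max_{\mu\text{ Markov}}\mathrm{TV}(P_M^\mu,P_{M'}^\mu).$$

*Proof.* Use (2) with all actions allowed. For $s\prec y$, take $K$ Markov policies, each maximizing the probability of reaching $y$ from $s$ in one context of $M'$. Let $b(s,y)\in[0,1]^{2K}$ be the average of their vectors in the two models. Lemma 2 then applies with $C=K$ and $\tau=0$.

For each $2K$-route $u$, the number $\langle\sigma,u\rangle$ is an average of differences $q_M-q_{M'}$. Each such difference compares the probabilities of one event under one Markov policy. ∎

**Lemma 4 (Constancy).** *Let $w\in\mathbb R^K$ be a probability vector, and let $u_i^0,u_i^1\in[0,1]^K$ for $i\in[d]$. For $U\subseteq[d]$, put*
$$F_j(U)=\Big\langle w,\prod_{i\le j}u_i^{\mathbf 1[i\in U]}\Big\rangle .$$
*If $|F_j(U)-F_j(\emptyset)|\le\eta$ for all $j\le d$ and all $|U|\le K$, then*
$$|F_d([d])-F_d(\emptyset)|\le(3d)^{K+2}\eta .$$

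*Proof.* Let $G(U)=\langle w,\prod_{i\le j}g_i^{\mathbf 1[i\in U]}\rangle$ be any function of the same form, with $j\le d$ and $g_i^0,g_i^1\in[0,1]^K$. Suppose $|G(U)-G(\emptyset)|\le\eta'$ for $|U|\le K$.

Apply Lemma 2 to a chain with one state per layer and one action. Take $n=K+1$ and $\sigma=(w,-G(\emptyset))$. Give edge $i$ the vector $(g_i^1,1)$, and let the defaults be the corresponding products of the vectors $(g_i^0,1)$.

Only the last coordinate of $\sigma$ can be negative, so we may take $C=1$ and $\tau=0$. A route whose set of edges is $U$ has $|U|\le K$ and value $G(U)-G(\emptyset)$. Therefore
$$G([d])\ge G(\emptyset)-(3d)^{K+1}\eta'.\tag{5}$$

Taking $G=F_d$ gives one side of the claim. For the other side, put $G_j=F_{j-1}-F_j$, with $F_0=1$. This has the required form, with last factors $\mathbf 1-u_j^0$ and $\mathbf 1-u_j^1$, and with $\eta'=2\eta$. Since $F_d=1-\sum_jG_j$, summing (5) gives
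$$F_d([d])\le F_d(\emptyset)+2d(3d)^{K+1}\eta.\qquad∎$$

## C. Proof of Lemma 1

**Step 1: tests that use single steps of $\mu$.** Consider a test with $d\le4K$ legs, each of which follows a policy of $\Psi$ or is a single step of $\mu$. We claim that
$$|q_M-q_{M^\circ}|\le(7m)^{4K}(12K)^{K+3}(\eta+\tau).\tag{6}$$

Let $\ell$ be one of the steps of $\mu$. Let $\ell_\psi$ be the leg with the same endpoints that follows $\psi$, and let $\lambda_\psi$ be the coefficients from Definition 4. Define
$$\ell^0=\frac1{2m}\sum_\psi\ell_\psi,\qquad \ell^1=\ell^0+\frac1{4m}\Big(\ell-\sum_\psi\lambda_\psi\ell_\psi\Big).$$
Both combinations have nonnegative coefficients, with sum at most $\frac12+\frac{1+m}{4m}\le1$. Their vectors therefore lie in $[0,1]^K$ in every model. In $M^\circ$, the two vectors differ by at most $\tau$ in each coordinate. Moreover,
$$\ell=4m\,\ell^1+\sum_\psi(\lambda_\psi-2)\ell_\psi,$$
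and these coefficients have absolute sum at most $7m$.

Expand every step of $\mu$ in this way. The test becomes a combination of chains with total absolute weight at most $(7m)^{4K}$. Each entry of a chain is either a leg following $\Psi$ or a combination of the form $\ell^1$.

Fix one chain. Let $u_i^1$ be the vector of its $i$th entry in $M$. Let $u_i^0=v_M(\ell^0)$ if that entry is $\ell^1$, and let $u_i^0=u_i^1$ otherwise. Define $F_j$ as in Lemma 4, and define $F_j^\circ$ in the same way from $M^\circ$. Then:

- For every $U$, we have $|F_j^\circ(U)-F_j^\circ(\emptyset)|\le d\tau$.
- For $|U|\le K$, we have $|F_j(U)-F_j^\circ(U)|\le\eta$. Indeed, the underlying chain is a nonnegative combination of tests in $\mathcal T_K(\Psi)$, with total weight at most one.

Thus $|F_j(U)-F_j(\emptyset)|\le2\eta+d\tau$ for $|U|\le K$. Lemma 4 and the triangle inequality give
$$|F_d([d])-F_d^\circ([d])|\le(3d)^{K+2}(2\eta+d\tau)+\eta+d\tau\le(12K)^{K+3}(\eta+\tau).$$
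Summing over the chains proves (6).

**Step 2: whole trajectories.** Apply Lemma 2 with $\sigma=(w,-w^\circ)$, allowing only the action of $\mu$ at each state. Let $b(s,y)$ be the average over $\psi\in\Psi$ of the vectors of $(\psi;s,y)$ in the two models.

For each context $c$ of $M^\circ$, spanning gives $R_c\le mb_c+\tau$, so we may take $C=m$. Each $2K$-route is an average of tests covered by (6), and $n\tau\|\sigma\|_1=4K\tau$. Equation (2) now gives the lemma. ∎

## D. Proof of Theorem 1

**Part (a).** For a large absolute constant $c_0$, set
$$\bar m=\lceil c_0K^2S^2T^2\log(KST/\epsilon)\rceil,\qquad \eta=\tau=\frac{\epsilon}{4\Gamma_0\Gamma(\bar m)} .$$
Since $\log(1/\tau)=O(K\log(\bar mKST)+\log(1/\epsilon))$, we can choose $c_0$ so that
$$\bar m-1>KS^2T^2\log_2(1+\bar m/\tau^2).\tag{7}$$

Let $Q=A^K(3\bar mST)^{4K}$. In each mini-batch, run each test $\lceil2\eta^{-2}\log(2\bar mQ/\delta)\rceil$ times. Keep the models whose values are all within $\eta/2$ of the estimates. Two models *disagree* under a Markov policy if their total variation distance under it exceeds $\epsilon/\Gamma_0$. If no model is kept, or if $|\Psi|$ reaches $\bar m$, stop with an arbitrary output.

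By (1), these choices give the stated numbers of mini-batches and trajectories. By Hoeffding's inequality, with probability at least $1-\delta$ all estimates are accurate to $\eta/2$. Assume this event. Then $M^*$ is always kept, and every kept model is $\eta$-close to $M^*$ on $\mathcal T_K(\Psi)$.

Suppose a policy $\mu$ is added. Then $\Psi$ did not $\tau$-span $\mu$ in $M^*$. Otherwise Lemma 1 would place any two kept models within distance $2\Gamma(\bar m)(\eta+\tau)=\epsilon/\Gamma_0$ under $\mu$.

Take a pair $s\prec y$ at which spanning fails, and write
$$v=v_{M^*}(\mu;s,y),\qquad v_\psi=v_{M^*}(\psi;s,y),\qquad G_{s,y}=\tau^2I+\sum_{\psi\in\Psi}v_\psi v_\psi^\top .$$
Put $x=G_{s,y}^{-1}v$ and $\lambda_\psi=v_\psi^\top x$. Then
$$v-\sum_\psi\lambda_\psi v_\psi=\tau^2x,\qquad \sum_\psi\lambda_\psi^2+\tau^2\|x\|_2^2=v^\top G_{s,y}^{-1}v .$$
If the last quantity were at most one, spanning would hold at this pair. It therefore exceeds one, and adding $\mu$ at least doubles $\det G_{s,y}$. None of the other determinants decreases.

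There are at most $S^2T^2$ pairs. With $m$ policies in the list, each determinant lies between $\tau^{2K}$ and $(\tau^2+m)^K$, by the trace bound and the AM–GM inequality. Hence
$$m-1\le KS^2T^2\log_2(1+m/\tau^2).$$
By (7), the list never reaches size $\bar m$. The learner therefore stops because no two kept models disagree, and Lemma 3 gives $\Delta(M,M^*)\le\epsilon$. For an $\epsilon$-optimal policy, run the learner with accuracy $\epsilon/(2T)$.

**Part (b).** We include the argument to confirm that the known bound holds in our setting. Add to the lock a stage $K$ with its own secret. A live trajectory survives this stage with probability $1/2$, except that in context 1 the secret action raises this to $1/2+3K\epsilon$. The only reward is 1 for surviving.

While live, a policy is a distribution over $A^K$ action sequences. Its value is $1/(2K)$ plus $3\epsilon$ times the probability of the secret sequence. An $\epsilon$-optimal policy gives that sequence probability at least $2/3$, and so identifies it.

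Compare each model with the unbiased one, whose observations do not depend on the secrets. A trajectory contributes $O(K^2\epsilon^2)$ to the KL divergence if it plays the secret sequence, and zero otherwise. Averaging Pinsker's inequality over the secrets gives
$$\tfrac34\le A^{-K}+O\big(\sqrt{HK^2\epsilon^2A^{-K}}\big),$$
which is the claim. ∎

## E. Proof of Theorem 2

**Part (a).** Use the hidden-sign instance with $d=2K-1$ and $\rho=2^{3d-1}\epsilon\le1/2$. Put $\kappa=\rho\,4^{1-d}=2^{d+1}\epsilon$.

Expanding the cosine in $d$th roots of unity shows that $\mathbb EX^k=0$ for odd $k<d$, and that $\mathbb EX^d=2^{1-d}$. Fix the secrets. Write $P_\pm$ for the models with $\xi=\pm1$, and $P_0$ for their average. Then
$$P_\xi(\omega)=2^{-d}\,\mathbb E\prod_{t=1}^d(1+s_t\xi\theta_tX)=P_0(\omega)+\xi\,2^{-d}\kappa\, g_d\prod_{t=1}^d s_t\mathbf 1[i_t=i_t^*].\tag{8}$$

*No policy is $\epsilon$-optimal for both signs.* For $h\in\{\pm1\}^{d-1}$, let
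$$n_\xi(h)=2^{1-d}\rho\;\mathbb E\Big[\xi X\prod_{t<d}(1+h_t\xi X/2)\Big],\qquad n_0=\tfrac12(n_++n_-).$$
In each of $P_+,P_-,P_0$, some optimal policy plays all the secrets. Indeed, a wrong index before the last stage yields a fair coin, which a policy can simulate itself. A wrong index at the last stage has the same value as the secret index with a random $g_d$.

Choosing $g_d$ optimally after observing $h$, the optimal values are
$$J_\xi^*=\tfrac12+\tfrac12\sum_h|n_\xi(h)|,\qquad \xi\in\{+,-,0\}.$$
Take an $h$ with $K-1$ entries of each sign. The product in $n_\xi(h)$ is then $(1-X^2/4)^{K-1}$, so $n_0(h)=0$ and $|n_\pm(h)|=2^{1-d}\kappa$. For every other $h$, we have $|n_0|\le\frac12(|n_+|+|n_-|)$. Therefore
$$\tfrac12(J_+^*+J_-^*)-J_0^*\ge2^{-d}\kappa=2\epsilon .$$
The value of any policy, averaged over the two signs, is at most $J_0^*$. This proves the claim.

A successful learner thus distinguishes the two signs with total variation distance at least $1/2$. By Pinsker's inequality, the KL divergence between the two laws of its data and random seed is at least $1/2$, for every choice of secrets.

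*One mini-batch carries little information.* By (8) and $P_-(\omega)\ge4^{-d}$, every policy $\mu$ satisfies
$$\mathrm{KL}(P_+^\mu\|P_-^\mu)\le\sum_\omega\mu(\omega)\frac{(P_+(\omega)-P_-(\omega))^2}{P_-(\omega)}\le4\kappa^2\sum_\omega\mu(\omega)\prod_t\mathbf 1[i_t=i_t^*].$$
We have $\sum_\omega\mu(\omega)=2^d$. Given the seed, the $H$ policies are fixed and do not depend on the secrets. Averaging over uniform secrets therefore gives
$$\tfrac12\le H\,2^{d+2}\kappa^2(A')^{-d}=16H\epsilon^2(8/A')^d .$$

**Part (b).** Fix any Markov policy $\psi$. Apply Lemma 2 with $\sigma=(w,-w^*)$, all actions allowed, and defaults given by $\psi$. Under Assumption 1, every default coordinate belonging to $M^*$ is at least $\alpha$, so we may take $C=1/\alpha$. If $M$ is $\eta$-close to $M^*$ on $\mathcal T_{2K-1}(\{\psi\})$, then
$$\Delta(M,M^*)\le(3TS^2/\alpha)^{2K}\eta.\tag{9}$$
Estimate these tests to accuracy $\eta/2$ in one mini-batch, and output a model that fits them to $\eta/2$. Equation (1) and Hoeffding's inequality give the stated count.

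**Part (c).** In the first mini-batch, estimate $\mathcal T_K(\{\psi\})$ to accuracy $\eta/2$, and choose a model $\hat M$ that fits to $\eta/2$.

For each pair of states in consecutive layers, select a barycentric spanner of the one-step legs, using their vectors in $\hat M$. Each one-step leg $\ell$ then has a proxy $\hat\ell$ with $v_{\hat M}(\hat\ell)=v_{\hat M}(\ell)$. The proxy combines at most $K$ selected legs, with coefficients in $[-1,1]$.

In the second mini-batch, estimate the tests in $\mathcal T_{2K-1}(\{\psi\})$ whose free legs are all selected. There are $(KST)^{O(K)}$ of them. Output a model $M$ that satisfies Assumption 1 and fits both mini-batches to $\eta/2$. Assume that all estimates are accurate, so that $M^*$ qualifies.

Let $M'$ be either $M$ or $M^*$. It is $\eta$-close to $\hat M$ on $\mathcal T_K(\{\psi\})$. We claim that, in any test of $\mathcal T_{2K-1}(\{\psi\})$, replacing one free leg $\ell$ by $\hat\ell$ changes $q_{M'}$ by at most
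$$\eta'=\alpha^{-2K}(6K)^K(K+1)\eta .$$

Let $\ell_1,\dots,\ell_j$ be the other free legs, so that $j\le2K-2$. Let $\sigma\in\mathbb R^K$ be the product of $w'$, of $v_{M'}(\ell)-v_{M'}(\hat\ell)$, and of the vectors of the non-free legs. The change in value is $\langle\sigma,\prod_iv_{M'}(\ell_i)\rangle$.

Form a chain of $j$ edges with vectors $\alpha v_{M'}(\ell_i)$. As defaults, use the corresponding products of vectors of the $\psi$-legs with the same endpoints as the $\ell_i$. Each such vector is at least $\alpha$, so the hypothesis of Lemma 2 holds with $C=1$ in every coordinate.

A $K$-route has at most $K-1$ edges. Its inner product with $\sigma$ is therefore a combination of values of tests in $\mathcal T_K(\{\psi\})$, with absolute weight at most $K+1$. The same combination vanishes in $\hat M$, so the inner product is at most $(K+1)\eta$ in absolute value. If $j=0$, this already proves the claim. Otherwise apply Lemma 2 to $\sigma$ and to $-\sigma$, and divide by $\alpha^j$.

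Now replace the free legs one at a time. Each round multiplies the total absolute weight by at most $K$, and at the end only tests from the second mini-batch remain. So $M$ and $M^*$ are $K^{2K}(\eta+4K\eta')$-close on $\mathcal T_{2K-1}(\{\psi\})$. By (9), it suffices to take $\eta=\epsilon(KST/\alpha)^{-O(K)}$. Equation (1) and Hoeffding's inequality finish the proof. ∎

## F. Proof of Theorem 3

**Part (a).** Use the lock, with reward 1 for being live after stage $K-1$. Every action sequence has exactly one survivor, so $\sum_cJ_c^\mu=1$ for every policy. Every context survives some sequence, and mixing $K$ such sequences achieves worst-case value $1/K$. This is therefore the optimum.

The law of the learner's output does not depend on the secrets. Context 1 earns a reward only on the secret sequence. Averaging over the secrets gives $\mathbb EJ_1^{\hat\mu}=A^{-(K-1)}$, so some choice of secrets satisfies the claim.

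**Part (b).** By Theorem 1(a), learn $\hat M$ with $\Delta(\hat M,M^*)\le\epsilon_0$, where $\epsilon_0$ is fixed below. For each $s\prec y$, take a barycentric spanner of the vectors $v_{\hat M}(\mu;s,y)$ over Markov policies $\mu$. Collect the corresponding policies in $\Psi$. Then $|\Psi|\le KS^2T^2$, and $\Psi$ $0$-spans every Markov policy in $\hat M$.

Let $\hat\mu$ run a uniformly random test from $\mathcal T=\mathcal T_{K-1}(\Psi)$, acting arbitrarily once the test ends.

Fix a context $c$ of $M^*$ with $w_c^*\ge\beta$, and a state $y\in\mathcal S_t$ with $t\ge1$. Let $R(y)$ be the largest probability of reaching $y$ in context $c$, attained by a Markov policy $\mu$. Let $u(y)$ be the largest success probability in context $c$ among the tests of $\mathcal T$ that end at $y$.

To compare these two numbers, cut both models after layer $t$ and append a layer $\{0,1\}$. In the new step, let every policy of $\Psi$ play action 1 and let $\mu$ play action 2. Define the new transitions as follows.

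- In $\hat M$, the step always leads to 0.
- In $M^*$, it leads to 1 exactly when the context is $c$, the state is $y$ and the action is 2.

The list $\Psi$ still $0$-spans $\mu$ in the extended $\hat M$. A test of the extended family $\mathcal T_K(\Psi)$ is of one of three kinds.

1. If it ends by layer $t$, its values in the two models differ by at most $\epsilon_0$.
2. If it ends at 1, both values vanish unless its last leg is a free step from $y$. In that case the preceding legs form a test in $\mathcal T$, so the difference is at most $w_c^*u(y)$.
3. If it ends at 0, its value is that of the preceding legs minus that of the same test ending at 1. The difference is at most $\epsilon_0+w_c^*u(y)$.

Under $\mu$, state 1 has probability $w_c^*R(y)$ in the extended $M^*$ and probability zero in the extended $\hat M$. Lemma 1 therefore gives
$$w_c^*R(y)\le\Gamma'\big(\epsilon_0+w_c^*u(y)\big).$$
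Here $\Gamma'=(KST)^{O(K)}$ is $\Gamma(KS^2T^2)$, evaluated for horizon $T+1$.

In context $c$, the policy $\hat\mu$ reaches $y$ with probability at least $u(y)/|\mathcal T|$. Also, $\sum_{y\ne s_0}r(y)R(y)\ge\max_\mu J_c^\mu$. Summing over $y$,
$$J_c^{\hat\mu}\ge\frac{\max_\mu J_c^\mu-ST\,\Gamma'\epsilon_0/\beta}{\Gamma'\,|\mathcal T|}.$$
Set $\epsilon_0=\beta\epsilon/(ST\Gamma')$. By (1), the denominator is at most $A^{K-1}(KST)^{O(K)}$, and Theorem 1(a) gives the stated number of trajectories. ∎
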